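\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\ex}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\lo}{\mathrm{low}}
\newcommand{\hi}{\mathrm{high}}

\begin{document}

\title[Gibbs conditioning for arbitrary distributions]{A quantitative Gibbs conditioning principle for arbitrary distributions}
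\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60F10; Secondary: 60B10, 60G09}

\begin{abstract}
Take $n$ independent real random variables with an arbitrary common law, and condition their sum to exceed a level. Write $\ex^{1-R}$ for the probability of this event. We show that changing $\Ocal(\sqrt n+(nR)^{1/3})$ summands on average turns the conditioned sample into an i.i.d.\ sample from a random, truncated exponential tilt of the original law. Any $k$ summands are within $\Ocal((k^2R/n^2)^{1/3})$ of such a sample in total variation. The constants are absolute, and no moment, tail or smoothness condition is imposed. As bounds uniform over all laws, the first estimate and the resulting block length $k=o(n/\sqrt R)$ are optimal.
\end{abstract}

\maketitle

\section{Introduction and setting}

Let $S_n=X_1+\dots+X_n$ be a sum of i.i.d.\ random variables with law $\mu$. A basic question of large deviation theory is what the summands look like once $S_n$ is known to be unusually large. There are two classical answers.

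For light tails, the answer is the \textit{Gibbs conditioning principle}: given $S_n>an$, a fixed number of summands become independent, with the tilted law
\begin{equation}\label{EqTilt}
    \mu_\theta(\d y)=\frac{\ex^{\theta y}\mu(\d y)}{\int \ex^{\theta t}\mu(\d t)}\, .
\end{equation}
A general form of this is due to Csisz\'ar \cite{Cs}. Diaconis and Freedman \cite{DF88} obtained the total variation rate $k/n$ for $k$ summands, given the value of the sum, in smooth exponential families. Dembo and Zeitouni \cite{DZ} determined conditions under which $k$ may grow with $n$. See \cite{BCaron,AG} for finer expansions, \cite{BCao} for extreme deviations and \cite{CF} for log-concave summands.

For heavy tails, the answer is the \textit{single big jump}. Armend\'ariz and Loulakis \cite{AL} proved that for subexponential $\mu$ and large enough levels $x$, removing the maximum from the sample conditioned on $S_n>x$ leaves a vector close to $\mu^{\otimes(n-1)}$. Vogel \cite{Vogel} made this quantitative for power-law tails, using relative entropy. The range of admissible levels is studied in \cite{DDS}. At lower levels the two mechanisms compete, as described in \cite{AGL,BBY} for regular tails. For arbitrary laws on the non-negative integers, conditioned on a sum of order $n$, Janson \cite{Janson} identified the limit of finitely many summands.

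Each of these results concerns a fixed law or a regular class of laws, and the error terms depend on the law or the class. Starting from the question of rates raised in \cite{Vogel}, we ask whether there is one quantitative description which holds for \textit{every} law and \textit{every} level. The only parameter we allow besides the number of summands is the cost of the conditioning,
\begin{equation}
    R=1+\log(1/p)\, ,\qquad\text{where}\qquad p=\P(S_n>x)>0\, .
\end{equation}
The standard general estimates compare the conditioned sample with $\mu$ itself. They show that $k$ summands are within $\sqrt{kR/n}$ of $\mu^{\otimes k}$ in total variation \cite{Cs}, and that changing $\sqrt{nR}$ summands on average produces a sample from $\mu^{\otimes n}$ \cite{Marton}. Neither says anything in the classical regime, where $R$ is of order $n$.

We show that a single picture is always correct: \textit{a few extreme summands are exceptional, and all others are close to an i.i.d.\ sample from a tilt determined by the exceptional ones}. It suffices to change $\Ocal(\sqrt n+(nR)^{1/3})$ summands on average, and blocks of length $k=o(n/\sqrt R)$ are described in total variation. In particular, the Gibbs principle survives in this form for all deviations of probability $\ex^{-o(n^2)}$. Examples, in which the law depends on $n$, show that neither bound can be improved uniformly in $\mu$.

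The main step of the proof is a comparison between two ways of trimming the sample. Moving a few summands from the bottom of the sample to the top increases the sum by a multiple of the range of the central summands. The price of this move is an explicit ratio of Dirichlet densities which does not involve $\mu$. This bounds the sensitivity of the conditioning to shifts of that size, and the Berry--Esseen theorem then takes the place of a local limit theorem.

Several other ingredients are classical. Truncating before tilting is standard for heavy tails, see \cite{Nagaev,Janson}. Splitting a law at its quantiles to obtain bounds free of the law is the method of Kolmogorov's uniform limit theorems, see \cite{AZ}. Approximation by mixtures of products in a transport distance appears in the work of Eldan \cite{Eldan} and Austin \cite{Austin}, for bounded potentials of low complexity.

Our results do not contain those of \cite{AL,Vogel}. Inside the big-jump domain those papers control all $n-1$ smaller summands in total variation, which is not possible for general laws and levels. We also do not treat the conditioning on $S_n=x$.

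Throughout, $c$ and $C$ are positive absolute constants which may change from line to line. We write $\norm{\alpha-\beta}=\sup_A|\alpha(A)-\beta(A)|$ for the total variation distance and $H(\alpha|\beta)$ for the relative entropy.

\section{Results}

Let $\mu$ be any probability measure on $\R$ and let $q$ be its quantile function. To break ties, we realise the summands as $X_i=q(U_i)$, with $U_1,\dots,U_n$ independent and uniform on $(0,1)$. Fix $x$ with $p=\P(S_n>x)>0$ and set
\begin{equation}
    \Q=\P(\,\cdot\,|\,S_n>x)\, .
\end{equation}
For $0\le u<v\le 1$, let $\mu_{u,v}$ be the law of $q(U)$ for $U$ uniform on $(u,v)$. If $\mu$ has no atoms, this is $\mu$ conditioned on an interval. A \textit{Gibbs law} with \textit{window} $(u,v)$ and parameter $\theta\in\R$ is a probability measure
\begin{equation}
    \nu(\d y)=\frac{\ex^{\theta y}\mu_{u,v}(\d y)}{\int \ex^{\theta t}\mu_{u,v}(\d t)}\, ,
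\end{equation}
where the integral is required to be finite.

Our first result describes the whole conditioned sample.

\begin{theorem}\label{ThmCoupling}
For all $\mu$, $n$ and $x$ with $p>0$, one can construct, jointly with the conditioned sample, a random Gibbs law $\nu$ and random variables $Z_1,\dots,Z_n$ which given $\nu$ are i.i.d.\ with law $\nu$, such that
\begin{equation}
    \EQ\big[\#\{i\colon X_i\ne Z_i\}\big]\le C\left(\sqrt n+(nR)^{1/3}\right)\, .
\end{equation}
\end{theorem}

Next we identify the exceptional summands. In the big-jump principle one removes the maximum. Here we remove the $m$ largest and the $m$ smallest terms, for an integer $1\le m\le n/2-1$. Let $U_{(1)}<\dots<U_{(n)}$ be the order statistics and let $\Fcal_m$ be generated by the first $m$ and the last $m$ of them. Write $N=n-2m$, and let $Y_1,\dots,Y_N$ be the remaining summands in their original order.

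\begin{theorem}\label{ThmTrim}
For all $\mu$, $n$, $x$ with $p>0$ and all $1\le m\le n/2-1$, there is an $\Fcal_m$-measurable $\theta\ge0$ with the following property. If $\nu$ is the Gibbs law with window $(U_{(m)},U_{(n-m+1)})$ and parameter $\theta$, then for all $1\le k<N$
\begin{equation}\label{EqTrim}
    \EQ\Big[H\big(\Q((Y_1,\dots,Y_k)\in\cdot\,|\,\Fcal_m)\,\big|\,\nu^{\otimes k}\big)\Big]\le C\left(1+\frac Rm\right)\log\frac{N}{N-k}\, .
\end{equation}
\end{theorem}

For $m\le n/4$ and $k\le n/4$, the right-hand side is at most $C(1+R/m)k/n$. Thus, if $m$ is at least of order $R$, every block of $o(n)$ remaining summands is asymptotically i.i.d.\ given the extremes.

Without trimming, we have the following bound. Call a random Gibbs law $\nu$ \textit{symmetric} if $(X_1,\dots,X_n)$ is exchangeable under $\Q(\,\cdot\,|\,\nu)$.

\begin{theorem}\label{ThmTV}
For all $\mu$, $n$, $x$ with $p>0$ and all $1\le k\le n$, there is a symmetric random Gibbs law $\nu$ such that
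\begin{equation}\label{EqTV}
    \EQ\norm{\Q((X_1,\dots,X_k)\in\cdot\,|\,\nu)-\nu^{\otimes k}}\le C\left(\frac{k^2R}{n^2}\right)^{1/3}\, .
\end{equation}
If $R\le\sqrt{n/k}$, the window of $\nu$ can be chosen deterministic.
\end{theorem}

By convexity, the same bound holds for the distance between the conditional law of $(X_1,\dots,X_k)$ and the mixture $\EQ[\nu^{\otimes k}]$.

\begin{example}
Fix any $\mu$ and any $a$ with $\P(X_1>a)>0$, and take $x=an$. Then $p\ge\P(X_1>a)^n$, so $R=\Ocal(n)$. Hence the conditioned sample is a Gibbs sample up to $\Ocal(n^{2/3})$ summands on average. After a fixed small fraction is trimmed at both ends, all blocks of length $o(n)$ are covered.

Suppose now that $X_1\ge0$, so that $p\ge \P(X_1>x)$. If $\P(X_1>y)\ge \ex^{-y^\gamma}$ for large $y$, with $\gamma\in(0,1)$, and $x=\Ocal(n)$, then Theorem \ref{ThmTV} covers $k=o(n^{1-\gamma/2})$. If $\P(X_1>y)\ge y^{-\alpha}$ for large $y$ and $x$ is at most a power of $n$, then the error in Theorem \ref{ThmTV} is $\Ocal((k/n)^{2/3}\log^{1/3}n)$. In both cases only a lower bound on the tail is used, and $x$ may lie outside the big-jump domain.
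\end{example}

\begin{remark}
The window is needed because the tilt in Equation \eqref{EqTilt} may not exist. The randomness of $\nu$ is needed as well. Let $\mu$ be uniform on $\{-1,1\}$, apart from a small atom at $2n$, and let $x=n/2$. Choose the mass of the atom so that it appears in the sample with $\Q$-probability $1/2$. The proportion of summands equal to $1$ is then close to $1/2$ if it appears and close to $3/4$ otherwise. No single i.i.d.\ law behaves like this.
\end{remark}

The last result shows that the exponents above are not an artefact of the proofs.

\begin{theorem}\label{ThmSharp}
There is an absolute constant $c_0>0$ such that the following hold.
\begin{enumerate}
\item For $1\le r\le c_0n^2$, there are $\mu$ and $x$ with $R\le Cr$ such that every construction as in Theorem \ref{ThmCoupling} changes at least $c(\sqrt n+(nr)^{1/3})$ summands on average.
\item For $1\le m\le c_0n$ and $m\le r\le c_0mn$, there are $\mu$ and $x$ with $R\le Cr$ such that the left-hand side of Equation \eqref{EqTrim} is at least $ckr/(nm)$, for every $\Fcal_m$-measurable $\theta$ and every $1\le k<N$.
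\item For $k\ge1$ and $1\le r\le c_0n^2/k^2$, there are $\mu$ and $x$ with $R\le Cr$ such that the left-hand side of Equation \eqref{EqTV} is at least $c(k^2r/n^2)^{1/3}$ in the following cases: for every symmetric $\nu$ if $r>\sqrt{n/k}$, and for every $\nu$ with a deterministic window if $r\le\sqrt{n/k}$.
\item For $1/c_0\le k\le n$, there are $\mu$ and $x$ with $R\le Cn^2/k^2$ such that the conditional law of $(X_1,\dots,X_k)$ is at distance at least $1/4$ from every mixture of measures $\nu^{\otimes k}$ with $\nu$ a Gibbs law.
\end{enumerate}
\end{theorem}

We do not determine whether random windows can improve the rate in Equation \eqref{EqTV} when $R\le\sqrt{n/k}$. By the fourth part, this has no bearing on the block length $k=o(n/\sqrt R)$.

\section{An application}

Since the constants do not depend on $n$, $x$ or $\mu$, the bounds can be averaged over a random number of summands. We illustrate this with compound Poisson sums, which were considered in \cite{Vogel} for zeta distributed summands. Let $M$ be Poisson distributed with mean $t\ge1$, independent of $(X_i)_i$. In this section only, $\Q$ is the law conditioned on $S_M>x$, and $p=\P(S_M>x)>0$ and $R=1+\log(1/p)$.

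\begin{proposition}
For every $\mu$, there are a random Gibbs law $\nu$ and variables $Z_1,\dots,Z_M$ which given $(M,\nu)$ are i.i.d.\ with law $\nu$, such that
\begin{equation}
    \EQ\big[\#\{i\le M\colon X_i\ne Z_i\}\big]\le C\left(\sqrt t+(tR)^{1/3}+R^{2/3}\right)\, .
\end{equation}
For fixed $\mu$ with $\mu((0,\infty))>0$, fixed $a>0$ and $x=at$, the right-hand side is $\Ocal(t^{2/3})$.
\end{proposition}

\begin{proof}
Write $p_n=\P(S_n>x)$ and $R_n=1+\log(1/p_n)$. As $\Q(M=n)=\P(M=n)p_n/p$, we have $\EQ[1/p_M]\le1/p$, and Jensen's inequality gives $\EQ[R_M]\le R$. Similarly, $\EQ[M]\le\log(\E[\ex^M]/p)\le 2t+R$. Apply Theorem \ref{ThmCoupling} conditionally on $M$. By H\"older's inequality, the expected number of changes is at most
\begin{equation}
    C\left(\EQ[M]^{1/2}+\EQ[M]^{1/3}\EQ[R_M]^{1/3}\right)\, ,
\end{equation}
which gives the bound. For the last claim, pick $y>0$ with $\P(X_1>y)>0$. The event that $M=\lceil at/y\rceil$ and all summands exceed $y$ has probability $\ex^{-\Ocal(t)}$, so $R=\Ocal(t)$.
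\end{proof}

\section{Proofs}

\subsection{Technical preliminaries}

We use four standard facts. Write $T_j=Y_1+\dots+Y_j$.

First, let $(Y_i)_i$ be i.i.d.\ with variance $\sigma^2>0$ and values in an interval of length $\rho$. The non-uniform Berry--Esseen theorem \cite[Chapter V]{Petrov} gives, with $\Phi$ the standard normal distribution function,
\begin{equation}\label{EqBE}
    \left|\P\big(T_j-\E T_j\le t\sigma\sqrt j\big)-\Phi(t)\right|\le\frac{C\rho}{\sigma\sqrt j\,(1+|t|)^{3}}\qquad\text{for all }t\in\R\, .
\end{equation}
In particular, for all $y\in\R$ and $t>0$,
\begin{equation}\label{EqConc}
    \P(y<T_j\le y+t)\le C\min\left\{1,\frac{t+\rho}{\sigma\sqrt j}\right\}\, .
\end{equation}

Second, if $F$ is a symmetric, square-integrable function of i.i.d.\ variables $Y_1,\dots,Y_j$, then by \cite[Theorem 5.1]{Hoeffding}
\begin{equation}\label{EqHoeff}
    \Var\big(\E[F|Y_1,\dots,Y_k]\big)\le\frac kj\Var(F)\qquad\text{for }k\le j\, .
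\end{equation}

Third, let $(Y_i)_i$ be exchangeable, and let $H_k$ be the relative entropy of the law of $(Y_1,\dots,Y_k)$ with respect to $\nu^{\otimes k}$, with $H_0=0$. By the chain rule, $H_{k+1}-H_k$ is the expected relative entropy of the law of $Y_{k+1}$ given $Y_1,\dots,Y_k$ with respect to $\nu$. By convexity and exchangeability, as long as the entropies are finite,
\begin{equation}\label{EqIncr}
    H_{k+1}-H_k\quad\text{and}\quad H_k/k\quad\text{are non-decreasing in }k\, .
\end{equation}

Fourth, for any random variable $F$, any event $A$ of positive probability and any $t>0$, Jensen's inequality gives
\begin{equation}\label{EqJensen}
    \E[F|A]\le\frac1t\log\frac{\E[\ex^{tF}]}{\P(A)}\, .
\end{equation}

The next lemma fixes the constant $K$ used in the rest of the paper.

\begin{lemma}\label{LemMedian}
There is an integer $K\ge1$ with the following property. In the setting of Equation \eqref{EqBE}, let $s=\sigma\sqrt N$ and suppose that $\P(T_N>y)=1/2$. Then
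\begin{equation}
    \P(y<T_N\le y+t)\ge c\min\{1,t/s\}\qquad\text{for all }t\ge K\rho\, .
\end{equation}
\end{lemma}

\begin{proof}
As $y$ is a median, $|y-\E T_N|\le s$. If $t\ge3s$, Chebyshev's inequality gives $\P(T_N>y+t)\le1/4$. If $t<3s$, Equation \eqref{EqBE} bounds the probability from below by $\Phi'(4)t/s-C\rho/s$, which suffices for $K$ large.
\end{proof}

\subsection{Bounded summands}\label{SecBounded}

Let $\lambda$ be a probability measure supported in a closed interval of length $\rho$, with tilts $\lambda_\theta$ as in Equation \eqref{EqTilt}. Fix $N\ge2$ and $z\in\R$, and set
\begin{equation}\label{EqEll}
    G(t)=\lambda^{\otimes N}(T_N>z-t)\qquad\text{and}\qquad \ell=\log\frac{G(K\rho)}{G(0)}\ge 0\, ,
\end{equation}
where we assume $G(0)>0$. Let $Q_k$ be the law of $(Y_1,\dots,Y_k)$ under $\lambda^{\otimes N}(\,\cdot\,|\,T_N>z)$. The quantity $\ell$ measures the sensitivity of the conditioning to a shift by a few summands. It alone controls the error in the Gibbs principle.

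\begin{lemma}\label{LemBounded}
There is $\theta\ge0$ such that $\nu=\lambda_\theta$ satisfies
\begin{equation}\label{EqBoundedEnt}
    H(Q_k|\nu^{\otimes k})\le C(1+\ell)\log\frac N{N-k}\qquad\text{for }1\le k<N\, .
\end{equation}
Furthermore, $Q_N$ and $\nu^{\otimes N}$ can be coupled so that on average they differ in at most $C\sqrt{N(1+\ell)}$ coordinates.
\end{lemma}

\begin{proof}
If $\lambda$ is a point mass there is nothing to prove, so assume it is not.

\textbf{1. Choice of the tilt}: if $G(K\rho)\ge1/2$, set $\theta=0$. Otherwise, let $\theta>0$ be the smallest solution of
\begin{equation}
    \lambda_\theta^{\otimes N}(T_N>z-K\rho)=1/2\, .
\end{equation}
A solution exists because the left-hand side is continuous in $\theta$ and, as $G(0)>0$, tends to one as $\theta\to\infty$.

For the rest of this subsection, $\P$ and $\E$ refer to $\nu^{\otimes N}$, and $s^2=\Var(T_N)$. Set
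\begin{equation}
    w(y)=\ex^{-\theta(y-z)}\one\{y>z\}\, ,\qquad W=\E[w(T_N)]\, ,\qquad f_k(y)=\frac{\E[w(y+T_{N-k})]}{W}\, .
\end{equation}
The density of $Q_k$ with respect to $\nu^{\otimes k}$ is $f_k(T_k)$.

\textbf{2. Bounding the density}: expressing $G(K\rho)$ and $G(0)$ through $\nu$ gives
\begin{equation}\label{EqShift}
    \ex^\ell W=\E\big[\ex^{-\theta(T_N-z)}\one\{T_N>z-K\rho\}\big]\, .
\end{equation}
For $\theta=0$ this is at least $1/2$. For $\theta>0$ it is at least $\ex^{-1}\P(z-K\rho<T_N\le z+1/\theta)$. By Lemma \ref{LemMedian}, with the convention $1/0=\infty$,
\begin{equation}\label{EqW}
    \ex^\ell W\ge c\min\left\{1,\frac{\rho+1/\theta}{s}\right\}\, .
\end{equation}
For $\theta>0$, cut $(z,\infty)$ into intervals of length $1/\theta$. On these, $w$ is bounded by $1,\ex^{-1},\ex^{-2},\dots$, so Equation \eqref{EqConc} yields
\begin{equation}
    \E[w(y+T_{N-k})]\le C\sqrt{\frac N{N-k}}\,\min\left\{1,\frac{\rho+1/\theta}{s}\right\}\, .
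\end{equation}
This is trivially true for $\theta=0$. Hence $f_k\le C\ex^\ell\sqrt{N/(N-k)}$, and
\begin{equation}
    H_k:=H(Q_k|\nu^{\otimes k})\le C+\ell+\frac12\log\frac N{N-k}\, .
\end{equation}
This proves Equation \eqref{EqBoundedEnt} for $k\ge\lfloor N/2\rfloor$. For smaller $k$, Equation \eqref{EqIncr} gives $H_k\le C(1+\ell)k/N$, and $k/N\le\log(N/(N-k))$.

\textbf{3. The coupling}: we use the sequential coupling of Marton \cite{Marton}. At step $k+1$, couple the conditional law of $Y_{k+1}$ given $Y_1,\dots,Y_k$ under $Q_N$ optimally with $\nu$. The second sequence produced in this way has law $\nu^{\otimes N}$. By Pinsker's inequality, step $k+1$ fails with probability at most $(H_{k+1}-H_k)^{1/2}$. If $j=N-k\ge2$, Equation \eqref{EqIncr} gives
\begin{equation}
    H_{k+1}-H_k\le\frac{H_{k+\lfloor j/2\rfloor}}{\lfloor j/2\rfloor}\le C(1+\ell)\frac{\log(2N/j)}{j}\, .
\end{equation}
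The last step contributes at most one, and $\sum_{j=2}^N\sqrt{\log(2N/j)/j}\le C\sqrt N$.
\end{proof}

The next refinement is needed only for Theorem \ref{ThmTV} in the range $R\le\sqrt{n/k}$. It improves on Lemma \ref{LemBounded} when $\ell$ is small. Assume that $\lambda$ is not a point mass, let $s_0=\max\{\rho,\sqrt{N\Var(\lambda)}\}$ and set
\begin{equation}\label{EqPsi}
    \psi=\frac{\rho}{s_0}\int\left(1+\frac{T_N-z}{s_0}\right)^{-2}\d Q_N\, .
\end{equation}

\begin{lemma}\label{LemRefined}
For $1\le k\le N/2$, there is $\theta'\in\R$ such that
\begin{equation}
    \norm{Q_k-\lambda_{\theta'}^{\otimes k}}\le C\frac kN+C\sqrt{\frac kN}\,(\ell+\psi)\, .
\end{equation}
\end{lemma}

\begin{proof}
We keep the notation of the previous proof. If $\ell$ exceeds a small absolute constant $\ell_0\le\log 2$, the claim follows from Equation \eqref{EqBoundedEnt} and Pinsker's inequality. So let $\ell\le\ell_0$. Set $j=\lfloor N/2\rfloor$, let $\Gamma$ be normal with the mean and variance of $T_{N-j}$, and split
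\begin{equation}
    f_j=\gamma+e\, ,\qquad\text{where}\qquad \gamma(y)=\E[w(y+\Gamma)]/W\, .
\end{equation}
In the first two steps, we either prove the lemma directly or show that
\begin{equation}\label{EqReduction}
    \rho\le s\qquad\text{and}\qquad \E[e(T_j)^2]\le C(\ell+\psi)^2\, .
\end{equation}

\textbf{1. The case $\theta>0$}: by Equation \eqref{EqShift} and Lemma \ref{LemMedian},
\begin{equation}
    (\ex^\ell-1)W\ge\P(z-K\rho<T_N\le z)\ge c\min\{1,\rho/s\}\, .
\end{equation}
As $W\le1$, for small $\ell_0$ this forces $\rho\le s$ and $\rho/(sW)\le C\ell$. The function $w$ has total variation $2$, so Equation \eqref{EqBE} gives $|e|\le C\rho/(sW)\le C\ell$. This proves Equation \eqref{EqReduction}.

\textbf{2. The case $\theta=0$}: now $\nu=\lambda$, $s_0=\max\{\rho,s\}$ and $W\ge\ex^{-\ell}/2\ge1/4$. Let $d=(\E T_N-z)^+$. By Chebyshev's inequality, $Q_N(T_N-z>d+3s_0)\le4/9$, so
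\begin{equation}
    \psi\ge c\,\frac{\rho}{s_0}\,(1+d/s_0)^{-2}\, .
\end{equation}
For $i\le N$, the fourth central moment of $T_i$ is at most $3s^4+\rho^2s^2\le4s_0^4$. Hence
\begin{equation}\label{EqFourth}
    \P(|T_i-\E T_i|\ge d/2)\le C(1+d/s_0)^{-4}\, .
\end{equation}
If $s<\rho$, then $\Var(w(T_N)/W)\le16\,\P(T_N\le z)\le C\psi^2$. Equation \eqref{EqHoeff} gives $\Var(f_k(T_k))\le C\psi^2k/N$, and the lemma holds with $\theta'=0$. If $\rho\le s$, Equation \eqref{EqBE} gives
\begin{equation}
    |e(T_j)|\le C\,\frac\rho s\left(1+\frac{|(\E T_N-z)+(T_j-\E T_j)|}{s}\right)^{-3}\, .
\end{equation}
Splitting according to the event in Equation \eqref{EqFourth}, with $i=j$, we obtain Equation \eqref{EqReduction}.

\textbf{3. Linearising the density}: we have $0\le w\le1$ and $\int w=1/\theta$. Differentiating the normal density in the definition of $\gamma$ and using Equation \eqref{EqW}, we get
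\begin{equation}
    |\gamma^{(i)}|\le\frac{C}{Ws^i}\min\left\{1,\frac1{\theta s}\right\}\le\frac C{s^i}\qquad\text{for }i=1,2\, .
\end{equation}
The same bounds hold for $\gamma_k(y)=\E[\gamma(y+T_{j-k})]$, and
\begin{equation}
    f_k(T_k)=\gamma_k(T_k)+\E[e(T_j)|Y_1,\dots,Y_k]\, .
\end{equation}
Let $\bar T=T_k-\E T_k$ and $h=\gamma_k'(\E T_k)$, so that $|h|\le C/s$ and $\E[\bar T^2]=s^2k/N$. Subtract the means in the last display, recalling that $\E[f_k(T_k)]=1$. Taylor's formula for the first term, and Equations \eqref{EqHoeff} and \eqref{EqReduction} for the second, give
\begin{equation}\label{EqLinear}
    \E\big|f_k(T_k)-1-h\bar T\big|\le C\frac kN+C\sqrt{\frac kN}\,(\ell+\psi)\, .
\end{equation}

\textbf{4. Absorbing the linear term}: set $\theta'=\theta+h$. The density of $\lambda_{\theta'}^{\otimes k}$ with respect to $\nu^{\otimes k}$ is $\ex^{h\bar T}/\E[\ex^{h\bar T}]$. As $|h|\rho\le C$, we have
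\begin{equation}
    1\le\E[\ex^{h\bar T}]\le\exp\big(Ch^2\E[\bar T^2]\big)\le1+Ck/N\, .
\end{equation}
Since $\ex^{h\bar T}-1-h\bar T\ge0$, the density is within $Ck/N$ of $1+h\bar T$ in $L^1$. Together with Equation \eqref{EqLinear}, this proves the lemma.
\end{proof}

The choices made in both lemmas depend measurably on $(\lambda,\rho,N,z)$.

\subsection{Proof of Theorem \ref{ThmCoupling} and Theorem \ref{ThmTrim}}

We return to the notation of Section 2. Set
\begin{equation}
    u=U_{(m)}\, ,\qquad v=U_{(n-m+1)}\, ,\qquad \lambda=\mu_{u,v}\, ,\qquad \rho=q(v)-q(u)\, ,
\end{equation}
and let $z$ be $x$ minus the sum of the $2m$ removed summands. Under $\P(\,\cdot\,|\,\Fcal_m)$, the variables $Y_1,\dots,Y_N$ are i.i.d.\ with law $\lambda$. Under $\Q(\,\cdot\,|\,\Fcal_m)$, they therefore have the law $Q_N$ of Section \ref{SecBounded}. The function $G$ from Equation \eqref{EqEll} is $G(t)=\P(S_n>x-t|\Fcal_m)$, and the density of $\Q$ on $\Fcal_m$ is $G(0)/p$. The following estimate is the core of the argument.

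\begin{lemma}\label{LemTransfer}
We have $\EQ[\ell]\le C(1+R/m)$.
\end{lemma}

\begin{proof}
As $\ell\le\log(1/G(0))$ and $\EQ[1/G(0)]\le1/p$, we always have $\EQ[\ell]\le R$. This settles the case $m<2K$, so let $m\ge2K$.

For $0\le j\le m/2$, consider the shifted pair $(U_{(m-j)},U_{(n-m-j+1)})$. It also has exactly $N$ sample points strictly between its two entries. Its density at $0<u<v<1$ is
\begin{equation}
    g_j(u,v)=\frac{n!}{(m-j-1)!\,N!\,(m+j-1)!}\,u^{m-j-1}(v-u)^N(1-v)^{m+j-1}\, .
\end{equation}
Consequently,
\begin{equation}\label{EqRatio}
    \frac{g_j(u,v)}{g_0(u,v)}=\left(\frac{1-v}u\right)^{j}\prod_{i=1}^j\frac{m-i}{m+i-1}\ge\left(\frac{1-v}{3u}\right)^j\, .
\end{equation}
Let $P_j(u,v;t)$ be the probability of $S_n>t$ given that the shifted pair equals $(u,v)$. Under this conditioning, $S_n$ is distributed as $q(u)+q(v)$ plus a sum of independent terms: $m-j-1$ with law $\mu_{0,u}$, $N$ with law $\mu_{u,v}$ and $m+j-1$ with law $\mu_{v,1}$. Passing from $j=0$ to $j=K$ replaces $K$ terms which are at most $q(u)$ by terms which are at least $q(v)$. Hence
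\begin{equation}
    P_K(u,v;x)\ge P_0(u,v;x-K\rho)\, .
\end{equation}
We now compute $p$ by conditioning on the shifted pair:
\begin{equation}
    p=\iint g_K(u,v)P_K(u,v;x)\,\d u\,\d v\ge\E\left[\left(\frac{1-v}{3u}\right)^KG(K\rho)\right]\ge p\,\EQ\left[\left(\frac{1-v}{3u}\right)^K\ex^\ell\right]\, .
\end{equation}
Dividing by $p$ and applying Jensen's inequality gives
\begin{equation}\label{EqKey}
    \EQ[\ell]\le K\log3+K\,\EQ\left[\log\frac u{1-v}\right]\, .
\end{equation}
Integrating Equation \eqref{EqRatio} against $g_0$ shows that $\E[((1-v)/u)^j]\le3^j$. Under $\P$, the pair $(u,1-v)$ is exchangeable, so $\E[(u/(1-v))^j]\le3^j$ as well. Equation \eqref{EqJensen} with $t=j=\lfloor m/2\rfloor$ now bounds the expectation on the right of Equation \eqref{EqKey} by $\log3+R/\lfloor m/2\rfloor$.
\end{proof}

Theorem \ref{ThmTrim} follows by averaging Equation \eqref{EqBoundedEnt} and applying Lemma \ref{LemTransfer}.

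For Theorem \ref{ThmCoupling}, we may assume that $(nR)^{1/3}\le n/8$. Otherwise we take $\nu=\mu$ and change every summand. Let $m=\lceil(nR)^{1/3}\rceil\le n/4$. Given $\Fcal_m$, couple $(Y_1,\dots,Y_N)$ with a sample from $\nu^{\otimes N}$ as in Lemma \ref{LemBounded}. Put this sample at the positions of the $Y_i$, and put fresh samples from $\nu$ at the other $2m$ positions.

Given $\Fcal_m$, the set of removed positions is independent of $(Y_1,\dots,Y_N)$. This holds under $\P$, and hence under $\Q$, because the event $S_n>x$ does not depend on the positions. Therefore the resulting vector $(Z_1,\dots,Z_n)$ has conditional law $\nu^{\otimes n}$. By Lemma \ref{LemTransfer}, the expected number of changes is at most
\begin{equation}
    2m+C\,\EQ\big[\sqrt{N(1+\ell)}\big]\le2m+C\sqrt{n(1+R/m)}\le C\left(\sqrt n+(nR)^{1/3}\right)\, .
\end{equation}
This proves Theorem \ref{ThmCoupling}.\qed

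\subsection{Proof of Theorem \ref{ThmTV}}

Let $\tau=(k^2R/n^2)^{1/3}$ and $m=\lceil L(nR/k)^{1/3}\rceil$, where $L\ge1$ is an absolute constant fixed below. Then
\begin{equation}\label{EqBalance}
    \frac{km}n\le2L\tau\qquad\text{and}\qquad\sqrt{\frac{kR}{nm}}\le\tau\, .
\end{equation}
We may assume that $\tau$ is so small that $k,m\le n/4$, since otherwise $\nu=\mu$ will do. We construct $\nu$ measurable with respect to a $\sigma$-algebra of symmetric events, so that $\nu$ is symmetric. By convexity, it suffices to prove Equation \eqref{EqTV} with the conditioning on that $\sigma$-algebra.

\textbf{1. The case $R>\sqrt{n/k}$}: here $m\le2LR$. Take $\nu$ from Theorem \ref{ThmTrim}. Given $\Fcal_m$, we have $(X_1,\dots,X_k)=(Y_1,\dots,Y_k)$ except with probability at most $2km/n$. By Pinsker's inequality and Equation \eqref{EqBalance}, the error is at most
\begin{equation}
    \frac{2km}n+C\sqrt{\frac kn\left(1+\frac Rm\right)}\le C\tau\, .
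\end{equation}

For the remaining steps, let $R\le\sqrt{n/k}$. Then $\beta:=\sqrt{R/m}\le L^{-1/2}$. We use the deterministic window $(u,v)=(m/n,1-m/n)$, with $\lambda=\mu_{u,v}$ and $\rho=q(v)-q(u)$. Let $J_-$ and $J_+$ count the $U_i$ below and above the window.

\textbf{2. A local tail bound}: write $p_t=\P(S_n>t)$ and $R_t=1+\log(1/p_t)$. We claim that whenever $p_t>0$,
\begin{equation}\label{EqLocal}
    \P(t<S_n\le t+\rho)\le Cp_t\sqrt{R_t/m}\, .
\end{equation}
See \cite{DL} for related local tail bounds. We may assume $R_t\le m$. Write $E_t=\{t<S_n\le t+\rho\}$. Replacing $U_i>v$ by $1-U_i$ preserves the measure and lowers $S_n$ by at least $\rho$. Hence
\begin{equation}
    \P(U_i>v,\,S_n>t)-\P(U_i<u,\,S_n>t)\ge\P(\{U_i>v\}\cap E_t)\, .
\end{equation}
Summing over $i$ gives $\E[J_+\one_{E_t}]\le\E[(J_+-J_-)\one\{S_n>t\}]$, and therefore
\begin{equation}
    m\,\P(E_t)\le p_t\,\E\big[2|J_+-m|+|J_--m|\,\big|\,S_n>t\big]\, .
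\end{equation}
The variables $J_\pm$ are binomial with mean $m$, so $\E[\ex^{h|J_\pm-m|}]\le2\ex^{mh^2}$ for $0\le h\le1$. Equation \eqref{EqJensen}, with parameter $h=\sqrt{R_t/m}$, bounds the last conditional expectation by $C\sqrt{mR_t}$. This proves the claim.

We draw two consequences. For $t\le x$ we have $R_t\le R$, so $p_{t+\rho}\ge(1-C\beta)p_t$. Fix $L$ so large that $C\beta\le1/2$ here. Iterating $K$ times gives
\begin{equation}\label{EqLeft}
    \log(p_{x-K\rho}/p)\le C\beta\, .
\end{equation}
For $t\ge x$ we use that $y\mapsto y\sqrt{1+\log(1/y)}$ increases on $(0,1]$, and obtain
\begin{equation}\label{EqRight}
    \Q(t<S_n\le t+\rho)\le C\beta\, .
\end{equation}

\textbf{3. Collecting the errors}: let $\Fcal$ be generated by the unordered collection of the $U_i$ outside the window. Let $J=J_-+J_+$ and $N=n-J$, and let $z$ be $x$ minus the sum of the summands outside the window. Under $\Q(\,\cdot\,|\,\Fcal)$, the summands inside the window again have the law $Q_N$ of Section \ref{SecBounded}.

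Equation \eqref{EqJensen} gives $\EQ[J]\le R+2m(\ex-1)\le5m$. Hence, except with $\Q$-probability at most $Ckm/n$, we have $N\ge n/2$ and $U_1,\dots,U_k$ lie inside the window. If $\lambda$ is a point mass, take $\nu=\lambda$ and the proof is complete. Otherwise, take $\nu=\lambda_{\theta'}$ from Lemma \ref{LemRefined} on $\{N\ge n/2\}$, and $\nu=\lambda$ on the complement.

It remains to average $\ell$ and $\psi$. The density of $\Q$ on $\Fcal$ is $G(0)/p$, so $\EQ[\ex^\ell]\le p_{x-K\rho}/p$. Thus $\EQ[\ell]\le C\beta$ by Equation \eqref{EqLeft}. Next, the number $s_*=\max\{\rho,\sqrt{n\Var(\lambda)}\}$ is deterministic, and $s_*/\sqrt2\le s_0\le s_*$ on $\{N\ge n/2\}$. Since $T_N-z=S_n-x$, Equations \eqref{EqPsi} and \eqref{EqRight} give
\begin{equation}
    \EQ\big[\psi\,\one\{N\ge n/2\}\big]\le C\beta\sum_{i\ge0}\frac\rho{s_*}\left(1+\frac{i\rho}{s_*}\right)^{-2}\le C\beta\, .
\end{equation}
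The total error is at most $Ckm/n+C\beta\sqrt{k/n}$, which is at most $C\tau$ by Equation \eqref{EqBalance}.\qed

\subsection{Proof of Theorem \ref{ThmSharp}}

We use a law with a coarse and a fine scale. The conditioning will bias the fine scale while leaving many summands on both coarse levels. No Gibbs law can do both.

Let $\Lambda$ be a large absolute integer, and choose $c_0$ small after $\Lambda$. In this proof, constants which depend on $\Lambda$ carry it as an index.

\textbf{1. The construction}: take $\eta>0$ and integers $a,b$ with
\begin{equation}\label{EqRange}
    \Lambda\sqrt n\le a\le n/\Lambda\qquad\text{and}\qquad\Lambda\le b\le n/\Lambda\, .
\end{equation}
All choices of $a$ and $b$ below satisfy this once $c_0$ is small. Define $\delta\in(0,1)$ by $\delta/(1-\delta)=\ex^{-\eta}b/(n-b)$, and let $\varepsilon=\delta/(4n)$. Set
\begin{equation}
    X_i=B_i+\varepsilon A_i+\varepsilon^2V_i\qquad\text{and}\qquad x=b+\varepsilon(a-1/2)\, .
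\end{equation}
Here $B_i$ is Bernoulli with parameter $\delta$, $A_i$ is uniform on $\{-1,1\}$ and $V_i$ is uniform on $(0,1)$, all independent. The values of $X_i$ are ordered lexicographically in $(B_i,A_i,V_i)$. With $\mathbf A=\sum_iA_i$ and $\mathbf B=\sum_iB_i$,
\begin{equation}
    \{S_n>x\}=\{\mathbf B>b\}\cup\{\mathbf B=b,\ \mathbf A\ge a\}\, .
\end{equation}
Let $\kappa=-\log\P(\mathbf A\ge a)$. The standard lower bound for binomial tails gives $\kappa\le Ca^2/n$. For $j\ge0$, direct computation gives
\begin{align}
    \P(\mathbf B=b+j+1)&\le\ex^{-\eta}\,\P(\mathbf B=b+j)\, ,\label{EqB1}\\
    \P(\mathbf B=b+j)&\ge\ex^{-\eta j-b\min\{\eta,\eta^2\}}\,\P(\mathrm{Bin}(n,b/n)=b+j)\, .\label{EqB2}
\end{align}
For the second line, note that the likelihood ratio equals $\ex^{-\eta(b+j)}(1-\frac bn(1-\ex^{-\eta}))^{-n}$, and that $\eta-1+\ex^{-\eta}\le\min\{\eta,\eta^2\}$.

Unless stated otherwise, we take $\eta=\kappa+1$. Equation \eqref{EqB1} then gives $\P(\mathbf B>b)\le\ex^{-\kappa}\P(\mathbf B=b)$. Using also Equation \eqref{EqB2} and $\P(\mathrm{Bin}(n,b/n)=b)\ge c/\sqrt b$, we obtain
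\begin{equation}\label{EqCost}
    \Q(\mathbf B=b)\ge1/2\qquad\text{and}\qquad R\le Cba^2/n\, .
\end{equation}

\textbf{2. The Gibbs laws}: regard $(B,A,V)$ as functions of the value of a summand, and set
\begin{equation}
\begin{gathered}
    I_\lo=\{B=0,\,A=-1,\,V<1/2\}\, ,\qquad I_\hi=\{B=1,\,A=1\}\, ,\\
    \xi=A\,\one\{B=0,\,V>1/2\}\, .
\end{gathered}
\end{equation}
The sets $I_\lo$ and $I_\hi$ are the two ends of the support of $\mu$. Call a window \textit{wide} if $\mu_{u,v}$ charges both of them. Every Gibbs law $\nu$ with a wide window satisfies
\begin{equation}\label{EqRigid}
    \int\xi\,\d\nu\le1/n\, .
\end{equation}
Indeed, the window then covers the sets $\{\xi=-1\}$, $\{\xi=1\}$ and $\{B=1,A=-1\}$ completely. Thus $\int\xi\,\d\nu=(1-\ex^{-2\varepsilon\theta})\nu(\xi=1)$, which is non-positive for $\theta\le0$. The third set has $\mu$-mass $\delta/2$ and lies at least $1/2$ above the second. For $\theta>0$ this gives $\nu(\xi=1)\le\ex^{-\theta/2}/\delta$, so the integral is at most $2\varepsilon\theta\ex^{-\theta/2}/\delta\le1/n$.

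\textbf{3. The conditioned sample}: let $n_\lo$ and $n_\hi$ count the summands in $I_\lo$ and $I_\hi$, let $D=\sum_i\xi(X_i)$, and set
\begin{equation}
    \Ccal=\{n_\lo\ge b/4,\ n_\hi\ge b/4,\ D\ge a/4\}\, .
\end{equation}
Write $\Q_0=\Q(\,\cdot\,|\,\mathbf B=b)$. We claim that
\begin{equation}\label{EqTypical}
    \Q_0(\Ccal)\ge3/4\, ,\qquad\EQ[D^-]\le\sqrt n\, ,\qquad \E_{\Q_0}[D^-]\le\sqrt n\, .
\end{equation}
Under $\Q_0$ the three vectors $(A_i)_i$, $(B_i)_i$ and $(V_i)_i$ are independent, and $\{i\colon B_i=1\}$ is a uniform set of size $b$. The probability $\Q_0(\mathbf A>n/2)\le\ex^{\kappa-n/8}$ is small by Equation \eqref{EqRange}. Given $(A_i)_i$ with $a\le\mathbf A\le n/2$, the variables $n_\lo$, $n_\hi$ and $D$ have means at least $n/10$, $b/2$ and $a/3$, and variances at most $n$, $b$ and $n$. Chebyshev's inequality gives the first claim for large $\Lambda$.

Given $(B_i,V_i)_i$, the event $S_n>x$ is increasing in $(A_i)_i$, while $D^-$ is decreasing. By Harris' inequality, conditioning on this event lowers the mean of $D^-$, which gives the other two claims. For $\eta=\kappa+1$, we note that $\Q(\Ccal)\ge3/8$ by Equation \eqref{EqCost}.

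\textbf{4. Proof of the first part}: for $r\ge\sqrt n$, take $a=b=\lceil\Lambda(nr)^{1/3}\rceil$, so that $R\le C_\Lambda r$. The function $F=\min\{n_\lo,n_\hi,D^+\}$ changes by at most $2$ when one summand is changed, and $\EQ[F]\ge3b/32$. Under $\nu^{\otimes n}$, it vanishes if the window is not wide, and has mean at most $1+\sqrt n$ otherwise, by Equation \eqref{EqRigid}. As $b\ge\Lambda\sqrt n$, every coupling changes at least $cb$ summands on average.

For $r<\sqrt n$, we instead let $\mu$ be uniform on $\{-1,1\}$ and $x=0$, so that $R\le3$. Let $t_0=\sqrt{2/\pi}$ and $F=|S_n-t_0\sqrt n|$. Under $\Q$, the variable $S_n/\sqrt n$ is asymptotically half-normal, with mean $t_0$ and variance $1-2/\pi$. Hence $\EQ[F]\le0.61\sqrt n$ for large $n$.

For i.i.d.\ signs with mean $h$, the mean of $F$ is at least $\sqrt n$ if $|h|>2/\sqrt n$. Otherwise it is at least $(t_0-o(1))\sqrt n\ge0.79\sqrt n$, by the central limit theorem, uniformly in $h$. So at least $c\sqrt n$ changes are needed. Here $n\ge c_0^{-1/2}$ is as large as we like.

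\textbf{5. Proof of the second part}: take $b=\Lambda m$ and $a=\lceil\Lambda\sqrt{nr/m}\rceil$, so that $R\le C_\Lambda r$. Let $\mathcal W\in\Fcal_m$ be the event that the window $(U_{(m)},U_{(n-m+1)})$ is wide. It contains $\Ccal$. On $\mathcal W$, all removed summands have $\xi=0$, so $\EQ[\xi(Y_1)|\Fcal_m]=\EQ[D|\Fcal_m]/N$. By Equations \eqref{EqRigid} and \eqref{EqTypical},
\begin{equation}
    \EQ\left|\EQ[\xi(Y_1)|\Fcal_m]-\int\xi\,\d\nu\right|\ge\frac{3a/32-\sqrt n}{n}-\frac1n\ge c\,\frac an\, .
\end{equation}
By the inequalities of Pinsker and Jensen, the expected relative entropy for $k=1$ is at least $ca^2/n^2\ge cr/(nm)$. Equation \eqref{EqIncr} gives the claim for all $k$.

\textbf{6. Proof of the third part}: let $\tau=(k^2r/n^2)^{1/3}$ and $b=\lceil\Lambda(nr/k)^{1/3}\rceil$, so that $\Lambda\tau\le kb/n\le2\Lambda\tau\le1$. We use the test function
\begin{equation}
    \varphi=\tanh\Big(k^{-1/2}\sum_{i\le k}\xi(X_i)\Big)\, .
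\end{equation}
If the $\xi(X_i)$ are i.i.d.\ with mean $h$, then
\begin{equation}\label{EqTanh}
    c\min\{1,h^+\sqrt k\}-h^-\sqrt k\le\E[\varphi]\le h^+\sqrt k\, .
\end{equation}
To see this, vary $h$ while keeping the probability of $\xi=0$ fixed. The mean of $\varphi$ vanishes at $h=0$. Its derivative is $\frac k2\E[\tanh((T+1)/\sqrt k)-\tanh((T-1)/\sqrt k)]$, where $T$ is the sum of $k-1$ of the variables. This lies in $[0,\sqrt k]$. It is at least $c\sqrt k$ for $|h|\le k^{-1/2}$, because then $\E[T^2]\le2k$.

Drawing $k$ of $n$ balls of three colours with and without replacement gives laws at distance at most $Ck/n$, see \cite[Theorem 4]{DF80}. Applying Equation \eqref{EqTanh} with $h=D/n$, we find that under any exchangeable law $\Q'$ of the sample
\begin{equation}\label{EqExch}
    \E_{\Q'}[\varphi]\ge c\min\Big\{1,\frac{a\sqrt k}n\Big\}\Q'(\Ccal)-\frac{\sqrt k}n\E_{\Q'}[D^-]-C\frac kn\, .
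\end{equation}

Suppose that $r>\sqrt{n/k}$. Then $b\ge\Lambda\sqrt{n/k}$. Take $a=\lceil b\sqrt k\rceil$, so that $R\le C_\Lambda r$. Let $\nu$ be symmetric, and let $\Delta$ be the random distance in Equation \eqref{EqTV}. We have
\begin{equation}\label{EqDelta}
    \Delta\ge c\,\frac{kb}n\,\Q(\Ccal|\nu)-\frac{\sqrt k}n\EQ[D^-|\nu]-C\frac kn\, .
\end{equation}
If the window is wide, this follows from Equations \eqref{EqRigid}, \eqref{EqTanh} and \eqref{EqExch}. If not, $\nu$ gives no mass to one of $I_\lo$ and $I_\hi$. Given an unordered sample in $\Ccal$, one of $X_1,\dots,X_k$ lies in that set with probability at least $1-(1-b/(4n))^k\ge ckb/n$, which again gives Equation \eqref{EqDelta}. Taking expectations, $\EQ[\Delta]\ge ckb/n-C\sqrt{k/n}$. As $kb/n\ge\Lambda\sqrt{k/n}$, this is at least $c\tau$.

Suppose now that $r\le\sqrt{n/k}$, so that $r\le b$. Here we take $a=\lceil\Lambda\sqrt n\rceil$ and $\eta=\sqrt{r/b}\le1$. Summing Equation \eqref{EqB2} over $1\le j\le2\sqrt b$ and using Equation \eqref{EqBE} gives $R\le Cr$. Moreover $\kappa\le C_\Lambda$, and
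\begin{equation}
    \frac1{2\ex}\le\frac{\P(\mathbf B>b)}{\P(\mathbf B=b)}\le\frac1\eta\, .
\end{equation}
The lower bound comes from the term $\mathbf B=b+1$ and the upper bound from Equation \eqref{EqB1}. Hence $\Q(\mathbf B>b)\ge c$ and $\Q(\mathbf B=b)\ge c_\Lambda\eta$.

Given $\mathbf B>b$, the variables $(A_i,V_i)_i$ keep their original law and are independent of $(B_i)_i$. Also, $\mathbf B$ has conditional mean at most $b+1+1/\eta\le3b$. So each of $I_\lo$ and $I_\hi$ contains one of $X_1,\dots,X_k$ with $\Q$-probability at least $ckb/n\ge c\tau$. This settles the case of a deterministic window which is not wide.

If the window is wide, $\varphi$ has mean at most $\sqrt k/n\le\tau^{3/2}$ under $\nu^{\otimes k}$, whatever the value of $\theta$. Under $\Q$, it has mean zero given $\mathbf B>b$. Equations \eqref{EqTypical} and \eqref{EqExch} give $\E_{\Q_0}[\varphi]\ge\sqrt{k/n}$ for large $\Lambda$ and small $c_0$. Thus $\EQ[\varphi]\ge c_\Lambda\eta\sqrt{k/n}\ge c_\Lambda\tau$. As $\tau\le c_0^{1/3}$, the claim follows.

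\textbf{7. Proof of the fourth part}: take $b=\lceil\Lambda n/k\rceil$ and $a=\lceil\Lambda n/\sqrt k\rceil$, so that $R\le C_\Lambda n^2/k^2$. Consider the event that $X_1,\dots,X_k$ meet both $I_\lo$ and $I_\hi$, and that $\sum_{i\le k}\xi(X_i)\ge5\sqrt k$. Under $\nu^{\otimes k}$ it has probability zero if the window is not wide. Otherwise it has probability at most $1/16$, by Equation \eqref{EqRigid} and Chebyshev's inequality.

Given an unordered sample in $\Ccal$, each of the two sets is missed with probability at most $\ex^{-\Lambda/4}$. The sum has mean at least $\Lambda\sqrt k/4$ and variance at most $k$. For large $\Lambda$, the event therefore has $\Q$-probability at least $\frac9{10}\cdot\frac38>\frac5{16}$. The two probabilities differ by at least $1/4$, which completes the proof of Theorem \ref{ThmSharp}.\qed

\end{document}
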